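\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\PS}{\Psi^{d_1,d_2}}
\newcommand{\PSb}{\overline{\Psi}^{d_1,d_2}}
\newcommand{\topic}[1]{\medskip\noindent\underline{#1}\par\nopagebreak\smallskip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\pen}{pen}

\title{A short consistency proof for constrained matrix normal mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gao, Shen and Ombao (2018) cluster matrix data with a mixture of matrix normal
distributions, and state that a constrained maximum likelihood estimator exists
and is strongly consistent. We give a short, self-contained proof. A density
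bound and Fatou's lemma yield one deterministic compactness statement. Applied
to a fixed sample it gives existence, and applied to the growing sample it gives
consistency. No covering argument or uniform law of large numbers is needed, and
the true components may coincide. We also prove the root-$n$ theorem for the
penalized estimator, and locate the sample size that existence requires.

\medskip\noindent\emph{Key words:} Constrained maximum likelihood; Fatou's lemma;
Matrix normal mixture; Strong consistency.
\end{abstract}

\section{Introduction}

Multichannel brain recordings and images arrive as matrices, with dependence
along both rows and columns. \citet{gao} cluster such data with a mixture of
matrix normal distributions. Since the mixture likelihood is unbounded, they
require the row covariances of the components to be comparable, and likewise the
column covariances. Their Theorem~1 says that the likelihood then has a global
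maximizer and that this maximizer is strongly consistent. Our goal is a simple
proof of that theorem. We also treat their Theorem~2, on the penalized
likelihood.

The argument of \citet{gao} refers both conclusions to \citet{hathaway}.
Hathaway's theorems are univariate. He obtains existence from a direct estimate,
and consistency by checking the conditions of \citet{kw} for the joint density
of a block of observations. \citet{gr} prove existence under the multivariate
form of his constraint, and \citet{ritter} develops its likelihood theory
further. (The descriptions of these works are from memory.) \citet{chen}
streamlines the classical consistency proofs, which cover a compactified
parameter space by finitely many sets and apply the strong law on each.
\citet{ggmm} and \citet{ch} allow general data distributions, but use a stronger
constraint that also bounds the condition number of every covariance matrix. In
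\citet{ch}, existence for a sample, existence for the population and convergence
are three separate arguments.

There are three difficulties: (i) the constraint lets all covariance matrices
collapse together, possibly in just one direction; (ii) means can escape to
infinity and weights can vanish; (iii) for consistency, both must be controlled
uniformly in the sample size.

We settle them together by letting the data distribution vary along a weakly
convergent sequence. Fatou's lemma is used once to exclude collapse and once to
pass to the limit in the likelihood. This replaces the blocks, the envelopes,
the finite cover and the separate existence argument. The simplification lies in
this arrangement, and the ingredients have precedents. Comparing all covariances
with a single one follows \citet{hathaway} and \citet{gr}, and allowing mass to
escape follows \citet{kw}. Arguing along weakly convergent empirical measures
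was used for $k$-means by \citet{cm} and for log-concave densities by
\citet{dss}. For two univariate components with a common variance and a fixed
data distribution, \citet[Proposition~2]{teixeira} prove existence from a bound
of the same form as \eqref{eq:bound} below and Fatou's lemma.

Section~\ref{sec:background} sets up the model and proves two standard facts.
Section~\ref{sec:theory} proves the two theorems. Section~\ref{sec:small}, which
is not needed for them, concerns small samples.

\section{Background on Mixture Matrix Normal Models}
\label{sec:background}

An $r\times p$ matrix $Y$ is matrix normal with mean $M$, row covariance $U$ and
column covariance $V$ when $\vect(Y)\sim N(\vect(M),V\otimes U)$. Put $q=rp$,
$x_i=\vect(Y_i)$, $\mu_j=\vect(M_j)$ and $\Sigma_j=V_j\otimes U_j$, and let
$\phi(\cdot\,;\mu,\Sigma)$ be the normal density on $\R^q$. The parameter
$\psi=(\pi_j,\mu_j,\Sigma_j)_{j=1}^k$ has density, log-likelihood and mixing
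distribution
\[
f_\psi=\sum_{j=1}^k\pi_j\,\phi(\cdot\,;\mu_j,\Sigma_j),\qquad
\ell_{obs}(\psi)=\sum_{i=1}^n\log f_\psi(x_i),\qquad
G_\psi=\sum_{j=1}^k\pi_j\,\delta_{(\mu_j,\Sigma_j)} .
\]
The observations are independent with law $P_0$ and density $f_0=f_{\psi_0}$,
and $\Pn$ is their empirical measure. We write $PF=\int F\,dP$, and $A\succeq B$
when $A-B$ is positive semidefinite. For matrices, $|A|$ is the determinant and
$\|A\|$ the spectral norm.

\topic{On Fatou's Lemma}

Let probability measures $P_m$ on $\R^q$ converge weakly to $P$. Let
$F_m,F:\R^q\to[0,\infty]$ be continuous, with $\min(F_m,L)\to\min(F,L)$
uniformly on compact sets for every finite $L$. Then
\begin{equation}
\liminf_m P_mF_m\ \ge\ PF. \label{eq:fatou}
\end{equation}
Indeed, $\min\{F_m,(L-\|x\|)_+\}$ converges uniformly to the bounded continuous
function $\min\{F,(L-\|x\|)_+\}$. The left side of \eqref{eq:fatou} is therefore
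at least the $P$-integral of that function, which increases to $PF$ as
$L\to\infty$. More general versions are in \citet{serfozo}.

\topic{On Identifiability}

If the pairs $(\mu_j,\Sigma_j)$ are distinct and the $R_j$ are polynomials, then
\begin{equation}
\sum_j R_j\,\phi(\cdot\,;\mu_j,\Sigma_j)\equiv0
\quad\Longrightarrow\quad R_j\equiv0\ \text{ for all }j. \label{eq:indep}
\end{equation}
To see this, discard the zero $R_j$ and suppose some terms remain. The $j$th
density is a constant times $e^{E_j}$, where the polynomials
$E_j(x)=\mu_j^T\Sigma_j^{-1}x-x^T\Sigma_j^{-1}x/2$ are distinct. Choose $x$ at
which no $R_j$ and no difference $E_h-E_j$, $h\ne j$, vanishes. The $E_j(tx)$
are distinct polynomials in $t$ without constant term. As $t\to\infty$, one of
them exceeds the others by at least a positive multiple of $t$, so its term
cannot be cancelled.

With constant $R_j$, \eqref{eq:indep} says that a finite normal mixture
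determines its mixing distribution \citep{ys}. The tail argument is that of
\citet{teicher}; \citet[Lemma~1]{teixeira} give the univariate polynomial form.

\section{Theory}
\label{sec:theory}

Fix $d_1,d_2\in(0,1]$. Call $(\Sigma_1,\dots,\Sigma_k)$ \emph{admissible} if
$\Sigma_j=V_j\otimes U_j$ with positive definite factors such that
\begin{equation}
U_h\succeq d_1U_j,\qquad V_h\succeq d_2V_j\qquad\text{for all }h,j.
\label{eq:constraint}
\end{equation}
Equivalently, the smallest eigenvalues of $U_hU_j^{-1}$ and $V_hV_j^{-1}$ are at
least $d_1$ and $d_2$. The space $\PS$ of \citet{gao} consists of all $\psi$
with positive weights summing to one, arbitrary means and admissible
covariances. We use two consequences of \eqref{eq:constraint}.

\begin{itemize}
\item[(C1)] With $d=d_1d_2$, we have
$\Sigma_h\succeq d_2V_j\otimes U_h\succeq d\,\Sigma_j$ for all $h,j$.
\item[(C2)] A positive definite limit of admissible tuples is admissible.
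Indeed, replace all $(U_j,V_j)$ by $(cU_j,V_j/c)$ so that $\|U_1\|=1$. Then
$d_1\le\|U_j\|\le1/d_1$, and $\|V_j\|=\|\Sigma_j\|/\|U_j\|$ is bounded.
Subsequential limits of the factors satisfy \eqref{eq:constraint}, and are
nonsingular because their Kronecker products are.
\end{itemize}

Consistency can only mean convergence to the parameters that describe the true
distribution \citep{redner}. Let $\mathcal C_0$ be the set of $\psi$ with
admissible covariances and $G_\psi=G_{\psi_0}$, zero weights being allowed. If
the $k$ true components are distinct, $\mathcal C_0$ contains only relabellings
of $\psi_0$.

\begin{thm}\label{thm:main}
Let $Y_1,Y_2,\dots$ be independent draws from the matrix normal mixture
$f_{\psi_0}$, and let $d_1,d_2\in(0,1]$. The following hold with probability
one.
\begin{itemize}
\item[(a)] For every $n\ge k+rp$, $\ell_{obs}$ has a global maximizer
$\hat\psi^n$ over $\PS$.
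\item[(b)] If $\psi_0\in\PS$, every sequence of such maximizers is consistent:
$G_{\hat\psi^n}\to G_{\psi_0}$ weakly, and the Euclidean distance from
$\hat\psi^n$ to $\mathcal C_0$ tends to zero. In particular, if the true
components are distinct, $\hat\psi^n\to\psi_0$ up to relabelling.
\end{itemize}
\end{thm}

\begin{proof}
\textbf{I. (Compactness)} Both parts follow from one deterministic claim.

\begin{quote}\itshape
Let $P_m\to P$ weakly, where $P$ is not carried by $k$ parallel hyperplanes, and
let $\psi_m\in\PS$ satisfy $\inf_mP_m\log f_{\psi_m}>-\infty$. Then, along a
subsequence, $\pi_{mj}\to\pi_j$ and $\Sigma_{mj}\to\Sigma_j\succ0$ for all $j$,
the means $\mu_{mj}$ converge to some $\mu_j$ for $j$ in a set $J$ and tend to
infinity for $j\notin J$, and
\begin{equation}
P\log g\ \ge\ \limsup_mP_m\log f_{\psi_m},\qquad\text{where }
g=\sum_{j\in J}\pi_j\,\phi(\cdot\,;\mu_j,\Sigma_j). \label{eq:claim}
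\end{equation}
\end{quote}

Let $s_m$ and $t_m$ be the smallest and largest eigenvalues of $\Sigma_{m1}$,
and let $u_m$ be a unit eigenvector for $s_m$. By (C1),
$|\Sigma_{mj}|\ge d^q|\Sigma_{m1}|$ and
$\Sigma_{mj}^{-1}\succeq d\,\Sigma_{m1}^{-1}\succeq(d/s_m)u_mu_m^T$. A mixture
density is at most the largest of its component densities, so
\begin{equation}
-2\log f_{\psi_m}(x)\ \ge\ q\log(2\pi d)+\log|\Sigma_{m1}|+\frac{d}{s_m}D_m(x),
\qquad D_m(x)=\min_j\,(u_m^Tx-u_m^T\mu_{mj})^2. \label{eq:bound}
\end{equation}
Pass to a subsequence on which $u_m\to u$ and
$u_m^T\mu_{mj}\to a_j\in[-\infty,\infty]$. The limit
$D(x)=\min_j(u^Tx-a_j)^2$ vanishes only on at most $k$ parallel hyperplanes, so
$PD>0$. By \eqref{eq:fatou}, $P_mD_m\ge c>0$ for large $m$. Integrating
\eqref{eq:bound} and using $|\Sigma_{m1}|\ge t_ms_m^{q-1}$ gives
\[
\log t_m+(q-1)\log s_m+cd/s_m\ \le\ C
\]
for a constant $C$. Since $t_m\ge s_m$, this keeps $s_m$ away from zero, and
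then it bounds $t_m$. By (C1), all $\Sigma_{mj}$ stay in a compact set of
positive definite matrices.

The parameters therefore behave as claimed along a further subsequence. Along
it the $f_{\psi_m}$ are bounded by a constant $K$ and converge to $g$ uniformly
on compact sets. Now \eqref{eq:fatou} with $F_m=\log(K/f_{\psi_m})$ is
\eqref{eq:claim}.

\medskip\noindent
\textbf{II. (Existence)} Let $n\ge k+q$, and suppose the sample lies on $k$
parallel hyperplanes. Group the points by hyperplane, and subtract one member of
each group from the others. This gives at least $n-k\ge q$ differences that fail
to span $\R^q$. For each of the finitely many groupings the differences have a
joint density, so this event has probability zero.

Apply the claim to a maximizing sequence $\psi_m$, with $P_m=P=\Pn$. It gives
$n\,\Pn\log g\ge\sup_{\PS}\ell_{obs}$, so $0<\int g\le1$. The mixture
$g/\!\int g$ is at least $g$. Drop its components of weight zero, and split a
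remaining one into identical copies until there are $k$. By (C2), and because
$d_1,d_2\le1$, the result is a point of $\PS$. It is a global maximizer.

\medskip\noindent
\textbf{III. (Consistency)} The function $\log f_0$ is $P_0$-integrable, being
bounded above by a constant and below by a quadratic. Apply the strong law to it
and to the indicators of orthants with rational corners. With probability one,
$\Pn\log f_0\to P_0\log f_0$ and $\Pn\to P_0$ weakly. Fix such a sample
sequence.

Since $\Pn\log f_{\hat\psi^n}\ge\Pn\log f_0$, the claim applies to any
subsequence of $(\Pn,\hat\psi^n)$. It gives a further subsequence whose limit
$g$ satisfies
\[
0\ \le\ \int f_0\log(g/f_0)\ \le\ \int g-1\ \le\ 0,
\]
by $\log z\le z-1$. Equality holds only at $z=1$, so $g=f_0$. By
\eqref{eq:indep}, $\sum_{j\in J}\pi_j\delta_{(\mu_j,\Sigma_j)}=G_{\psi_0}$, and
hence $\pi_j=0$ for $j\notin J$. Thus $G_{\hat\psi^n}\to G_{\psi_0}$ along this
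subsequence. Replacing the weights, the covariances and the means indexed by $J$
with their limits moves $\hat\psi^n$ by $o(1)$ into $\mathcal C_0$. As the first
subsequence was arbitrary, (b) follows.
\end{proof}

\begin{remark}
\citet{gao} leave two conditions implicit. Consistency requires the truth to lie
in $\PS$. Existence requires a lower bound on $n$, since for $n\le k$ one can
centre a component at each observation and shrink all covariances together.
Proposition~\ref{prop:small} shows that $k+rp$ is exact when $p=1$, and lowers
it for matrices.
\end{remark}

\begin{remark}
Step III uses only $\ell_{obs}(\hat\psi^n)\ge\ell_{obs}(\psi_0)-o(n)$. So it
also proves strong consistency of any global maximizer over $\PS$ of the
penalized likelihood \eqref{eq:Q} below, when the penalty is nonnegative and
$0\le\lambda=o(n)$ almost surely.
\end{remark}

We turn to the penalized log-likelihood
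\begin{equation}
Q(\psi)=\ell_{obs}(\psi)-\lambda\pen(\psi). \label{eq:Q}
\end{equation}
Here \citet{gao} use the subset $\PSb$ of $\PS$ on which the factors also
satisfy $\sigma_i(U_h)=c_h\sigma_i(V_h)$ for all $h$ and $i\le\min(r,p)$, where
$\sigma_i$ is the $i$th largest eigenvalue and $c_h>0$. Property (C2) persists.
If the $c_h$ are prescribed, then $\|U_h\|^2=c_h\|\Sigma_h\|$ and
$\|V_h\|^2=\|\Sigma_h\|/c_h$ bound the factors without rescaling. If they are
free, the proof of (C2) applies unchanged.

Their Theorem~2 assumes a condition (A) that is not printed in the 2018
preprint. Its stated role is to supply the second regularity condition of
\citet{fl}, which includes a positive definite Fisher information. That forces
the true components to be distinct, since otherwise moving weight between two of
them would not change the density. We assume only this consequence.

\begin{thm}\label{thm:pen}
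Let $\psi_0\in\PSb$ have distinct components. Let $\pen$ be Lipschitz near
$\psi_0$, as are the $\ell_1$, $\ell_2$ and nuclear norm penalties on the means,
and let $\lambda=O_p(n^\eta)$ with $\eta\le1/2$. Then, with probability tending
to one, $Q$ has a local maximizer $\hat\zeta$ in $\PSb$, and it can be chosen so
that $\|\hat\zeta-\psi_0\|=O_p(n^{-1/2})$.
\end{thm}

\begin{proof}
We use the quadratic comparison of \citet{fl}, but differentiate in the affine
space of all $\psi$ with $\sum_j\pi_j=1$ and symmetric $\Sigma_j$. No smoothness
of $\PSb$ is then needed. Near $\psi_0$, the first two derivatives of
$\log f_\psi(x)$ are $O(1+\|x\|^4)$, and those of $f_\psi(x)$ are bounded by a
polynomial times a fixed normal density. So the score at $\psi_0$ has mean zero
and finite covariance $\mathcal I$, and the Hessian $H_\psi$ of $\log f_\psi$
satisfies $P_0H_{\psi_0}=-\mathcal I$.

The derivative of $f_\psi$ at $\psi_0$ in the direction
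$(\dot\pi_j,\dot\mu_j,\dot\Sigma_j)_j$ is
$\sum_jR_j\,\phi(\cdot\,;\mu_j,\Sigma_j)$, where
\[
R_j=\dot\pi_j+\pi_j\bigl\{\dot\mu_j^Tz_j+\tfrac12z_j^T\dot\Sigma_jz_j
-\tfrac12\tr(\Sigma_j^{-1}\dot\Sigma_j)\bigr\},\qquad
z_j=\Sigma_j^{-1}(x-\mu_j).
\]
If it vanishes identically, \eqref{eq:indep} gives $R_j\equiv0$. The quadratic,
linear and constant terms in $z_j$ then give $\dot\Sigma_j=0$, $\dot\mu_j=0$ and
$\dot\pi_j=0$. Hence $\mathcal I\succeq3\kappa I$ for some $\kappa>0$.

By dominated convergence, a small closed ball $\mathcal B$ about $\psi_0$ has
$P_0\sup_{\mathcal B}\|H_\psi-H_{\psi_0}\|<\kappa$. By the strong law, almost
surely $\Pn H_\psi\preceq-2\kappa I$ throughout $\mathcal B$ for large $n$.
Taylor's formula now gives, for $\psi\in\mathcal B$,
\[
Q(\psi)-Q(\psi_0)\ \le\ (\|S_n\|+L|\lambda|)\,\|\psi-\psi_0\|
-n\kappa\|\psi-\psi_0\|^2,
\]
where $S_n=\nabla\ell_{obs}(\psi_0)=O_p(n^{1/2})$ and $L$ is a Lipschitz
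constant of $\pen$. The set $\mathcal B\cap\PSb$ is compact by (C2). Any
maximizer $\hat\zeta$ of $Q$ on it has $Q(\hat\zeta)\ge Q(\psi_0)$, so
\[
\|\hat\zeta-\psi_0\|\le(\|S_n\|+L|\lambda|)/(n\kappa)=O_p(n^{-1/2}).
\]
With probability tending to one, $\hat\zeta$ is interior to $\mathcal B$, and is
thus a local maximizer in $\PSb$.
\end{proof}

\section{Results on the Sample Size}
\label{sec:small}

The simulations of \citet{gao} have $n<rp$. The Kronecker structure gives
existence there too. For $k=1$, the thresholds below are those of \citet{st},
and \citet{dm} found the exact ones.

\begin{prop}\label{prop:small}
If $n-k<\max(r/p,p/r)$, then $\ell_{obs}$ is unbounded on $\PS$. If
$n-k>r/p+p/r$, then it has a global maximizer over $\PS$ with probability one.
\end{prop}

\begin{proof}
Put $\nu=n-k$. For the first part, suppose by symmetry that $\nu p<r$. The
matrices $Y_i-Y_1$, $i>k$, have fewer than $r$ columns in total, so some unit
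vector $u$ is orthogonal to all these columns. Take equal weights, $M_j=Y_j$ for
$j\le\min(k,n)$, $V_j=I$ and $U_j=I-(1-\epsilon)uu^T$. The density at every
observation tends to infinity as $\epsilon\downarrow0$.

For the second part, it suffices to confine $\Sigma_1$ to a compact set of
positive definite matrices along a maximizing sequence. The last paragraphs of
Steps I and II then apply unchanged. All bounds below are uniform along the
sequence.

Call a pair of integers $1\le\alpha\le r$, $1\le\beta\le p$ \emph{large} if
$\alpha/r+\beta/p\ge1$. For such a pair, let $A\in\R^{r\times\alpha}$ and
$B\in\R^{p\times\beta}$ have orthonormal columns. The equations $A^TZ_iB=0$,
$i\le\nu$, define a subspace of codimension $\nu\alpha\beta$ in $\R^{\nu rp}$.
It depends smoothly on the column spaces of $A$ and $B$, which form a manifold
of dimension
\[
\alpha(r-\alpha)+\beta(p-\beta)\ \le\ \alpha\beta(r/p+p/r)\ <\ \nu\alpha\beta .
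\]
The union of these subspaces is therefore Lebesgue null. Apply this to the
differences of Step II. Almost surely, for every division of the sample into at
most $k$ groups, the within-group sum of squares of the $A^TY_iB$ is positive
for all $(A,B)$. By compactness it is bounded away from zero.

Let $a_1\le\dots\le a_r$ and $b_1\le\dots\le b_p$ be the eigenvalues of $U_1$
and $V_1$, and let $A$ and $B$ contain their first $\alpha$ and $\beta$
eigenvectors. Then $\Sigma_1^{-1}\succeq(BB^T\otimes AA^T)/(a_\alpha b_\beta)$.
Arguing as in \eqref{eq:bound}, we find constants $c>0$ and $C$ with
\begin{equation}
\log|\Sigma_1|+c/(a_\alpha b_\beta)\le C\qquad\text{for every large pair.}
\label{eq:large}
\end{equation}
For $0<t<1$ the pair $(\lceil rt\rceil,\lceil p(1-t)\rceil)$ is large. Put
$w(t)=a_{\lceil rt\rceil}b_{\lceil p(1-t)\rceil}$. Since
$\log|\Sigma_1|=q\int_0^1\log w$, \eqref{eq:large} gives
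$\int_0^1(q\log w+c/w)\le C$. The function $q\log z+c/z$ tends to infinity at
both ends of $(0,\infty)$, and $w$ is constant on each interval
$((i-1)/q,i/q)$. So these $q$ values of $w$ are bounded away from zero and
infinity. Hence $\log|\Sigma_1|$ is bounded, and \eqref{eq:large} keeps
$a_\alpha b_\beta$ away from zero for every large pair.

For $\alpha<r$ take $\beta=\lceil p(1-\alpha/r)\rceil$. The pair
$(\alpha,\beta)$ is large, and $a_{\alpha+1}b_\beta$ is the value of $w$ just to
the right of $\alpha/r$. Thus $a_{\alpha+1}/a_\alpha$ is bounded, and by
symmetry so is each $b_{\beta+1}/b_\beta$. Both the condition number of
$\Sigma_1$ and $\log|\Sigma_1|$ are now bounded, as required.
\end{proof}

\section{Concluding remarks}

The proof of Theorem~\ref{thm:main} has three features: (1) existence and
consistency come from the same deterministic claim; (2) the only limit theorem
used is the ordinary strong law; (3) the Kronecker structure enters only through
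(C1) and (C2), so the proof also covers unstructured normal mixtures under
Hathaway's constraint $\Sigma_h\succeq d\,\Sigma_j$.

Between the two thresholds of Proposition~\ref{prop:small} lie at most two
values of $n$. We have not decided existence at these values in general. They
play no part in consistency.

\end{document}
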